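\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Fr}{\operatorname{Fr}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1}\ }
\newcommand{\QED}{\ \textit{Q.E.D.}}

\title{Can Machines Do Better Than Counting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecasting machine aims at the true probability of an event given all the facts so far. Suppose that its only prior knowledge is a structural assumption, such as exchangeability, stationarity, the Markov property, or any pattern of independence. We prove that, under every such assumption and on every day, some fixed weighted frequency of past outcomes has worst-case mean squared error at most $\pi/2$ times that of the best machine with access to all the facts. The constant $\pi/2$ is sharp. Hence the true probabilities can be learned uniformly if and only if they can be read off from the frequencies in two populations of identically distributed days. One population is not always enough.
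\end{abstract}

\section{Introduction}

A machine that acts on expected outcomes needs the probability that an event will occur, given everything that has happened so far. The oldest way to estimate this probability is to count how often the event occurred on comparable occasions. A machine can do much more. It can inspect the circumstances of each occasion, search for patterns and fit models. It is natural to ask whether this gives it reliable access to probabilities that counting cannot reach.

\citet{Kim24} argues that it does not. On that account, a learner must be correct and also assured of being correct. Such learning is possible exactly when the true probability is \emph{directly observable} as the frequency in a population, and some assumption of identical distribution is indispensable. The argument concerns a test set on which the true probability eventually equals one fixed number, and it gives no error bounds. It leaves open what happens when the true probability changes from day to day and is to be estimated from finitely many dependent observations.

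This paper answers that question for all \emph{structural} assumptions at once. Roughly speaking, an assumption is structural if it admits pure noise, does not depend on how the facts are labeled, and remains true when two independent worlds that satisfy it are put side by side. Let $R_t$ be the least worst-case mean squared error on day $t$ of any machine that sees all the facts. Let $L_t$ be the same quantity for weighted frequencies of past outcomes, with weights fixed before any data arrive. We prove that
\[
R_t\;\le\;L_t\;\le\;\frac{\pi}{2}\,R_t
\]
for every structural assumption and every $t$, and that no smaller constant works. Linear estimators have long been known to be nearly optimal for convex parameter sets under particular noise models \citep{IK85,Donoho94,JN09}. Here no noise model or convexity is assumed, the dependence is arbitrary, and the target is itself random.

The proof proceeds in three steps. First, if no choice of weights works in all worlds, then a finite mixture of worlds defeats all choices of weights. Second, Nature puts many independent draws from this mixture side by side and lets the event be a signed majority vote among them. By the central limit theorem, the part of the signal that was uncorrelated with the past outcomes becomes independent of them. Third, Nature relabels the facts with a one-time pad. This leaves the true probability unchanged and makes everything except the outcomes useless to the machine. To prove sharpness, we construct stationary worlds in which a nonlinear machine essentially recovers every signal except those that behave like a majority vote.

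The inequality has several implications. Uniform learning is equivalent to direct observation, provided that the machine may contrast \emph{two} populations. With a single population the equivalence is false. Only days with exactly the same distribution as the target day need to be counted, and without such days learning is impossible. Stationarity and ergodicity, on the other hand, are far from sufficient. A structural assumption that allows uniform learning can contain a stationary world only if its facts are conditionally independent given the remote past. For the assumption generated by one binary stationary world, we give an exact spectral criterion.

\section{Notations and Definitions}

In this section, we define worlds, machines and frequencies. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $|w|$ for the Euclidean norm of a vector.

\begin{definition}\label{def:world}
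A \emph{world} is a stochastic process $Z=(Z_1,Z_2,\dots)$ with values in a standard Borel space $E$, identified with its law. The variable $Z_t$ records the facts of day $t$, and $\cB_t=\sigma(Z_1,\dots,Z_t)$. An \emph{event type} is a Borel set $A\subseteq E$. Its \emph{outcomes} are $Y_t=1_A(Z_t)$, and its \emph{true probability} on day $t$ is
\[
p_t=P(Y_{t+1}=1\mid\cB_t).
\]
\end{definition}

\begin{definition}\label{def:machine}
A \emph{machine} is told $E$ and $A$, but not the law of $Z$. It draws a private random seed. On day $t$ it returns a forecast $q_t\in[0,1]$, which is a Borel function of the seed and of $Z_1,\dots,Z_t$.
\end{definition}

Two features of Definition~\ref{def:machine} make our lower bounds stronger. The machine need not be computable. Moreover, it sees every fact on which the true probability is conditioned.

\begin{definition}\label{def:freq}
The \emph{weighted frequency} with weights $w\in\mathbb{R}^t$ is
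\[
\hat p_w=\tfrac12+\sum_{u=1}^t w_u\bigl(Y_u-\tfrac12\bigr).
\]
A \emph{population} $\mathcal S$ is a nonempty finite list of days, with repetitions allowed. Its frequency $\Fr(\mathcal S)$ is the average of $Y_u$ over the list. A \emph{contrast} of two populations is
\[
(1+c)\Fr(\mathcal S)-c\Fr(\mathcal S'),\qquad c\ge0\text{ rational}.
\]
\end{definition}

Weights and populations never depend on the data or on the event type. By separating positive from negative weights, one sees that the contrasts are exactly the weighted frequencies whose weights are rational and sum to one. A weighted frequency may fall outside $[0,1]$. Truncating it to $[0,1]$ can only reduce its error.

\section{Kinds of Assumptions and Kinds of Learning}

\subsection{Structural Assumptions}

With no restriction on the world, Nature can choose the true probabilities so as to defeat any given forecaster \citep{Oakes85}. We describe what the machine knows in advance by a class $\cH$ of worlds, whose state spaces may differ. We impose three conditions on this class.

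\begin{assumption}[Noise]\label{ass:noise}
$\cH$ contains the world of independent uniform variables on $[0,1)$.
\end{assumption}

\begin{assumption}[Relabeling]\label{ass:label}
If $Z\in\cH$ and $\psi$ is a Borel injection of its state space into a standard Borel space, then $(\psi(Z_t))_t\in\cH$.
\end{assumption}

\begin{assumption}[Independent parts]\label{ass:product}
If $Z,Z'\in\cH$ are independent, then $((Z_t,Z'_t))_t\in\cH$.
\end{assumption}

\begin{definition}\label{def:structural}
A class $\cH$ that satisfies Assumptions~\ref{ass:noise}--\ref{ass:product} is a \emph{structural assumption}. It is \emph{closed} if every weak limit of laws of outcome sequences $(Y_t)_t$ arising in $\cH$ is itself a world of $\cH$, with state space $\{0,1\}$. We write $\cH(Z)$ for the smallest structural assumption that contains $Z$.
\end{definition}

Exchangeability, partial exchangeability, stationarity, $m$-dependence, prescribed bounds on $\rho$-mixing coefficients, and all conjunctions of these are closed structural assumptions. The Markov property and other conditional independence models are structural as well. Appendix~C verifies this and explains what is excluded. From now on, $\cH$ is always structural.

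\subsection{What Does It Take to Learn with Assurance?}

\begin{definition}\label{def:learn}
Let the worlds range over $\cH$, and the event types over all Borel sets.
\begin{enumerate}
\item[(i)] A machine \emph{learns} if $\E(q_t-p_t)^2\to0$ for every world and event type.
\item[(ii)] It learns \emph{with assurance} if, for each $\varepsilon>0$, it has a stopping rule $\tau$, based on its seed and the facts, such that for every world and event type
\[
P(\tau<\infty)=1\quad\text{and}\quad P(\tau\le t,\ |q_t-p_t|>\varepsilon)\le\varepsilon\ \text{ for all }t.
\]
\item[(iii)] It learns \emph{uniformly} if $\sup_{Z,A}\E(q_t-p_t)^2\to0$.
\end{enumerate}
\end{definition}

In (ii), the machine announces at time $\tau$ that its forecasts can now be trusted. In (iii), it can name such a day in advance. Thus (iii) implies (ii) by Chebyshev's inequality, and (ii) implies (i). Assurance is judged here by the true law, and so it differs from the subjective certainty of being calibrated that every Bayesian has \citep{Dawid82}.

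\begin{definition}\label{def:direct}
A day $u\le t$ \emph{matches} day $t+1$ if $Z_u$ and $Z_{t+1}$ have the same distribution in every world of $\cH$. The true probabilities are \emph{directly observable} under $\cH$ if, for all large $t$, there is a contrast $C_t$ of two populations of days that match day $t+1$, such that $\sup_{Z,A}\E(C_t-p_t)^2\to0$.
\end{definition}

Finally, the two errors that we compare are
\[
R_t=\inf_{\text{machines}}\ \sup_{Z\in\cH,\,A}\E(q_t-p_t)^2,
\qquad
L_t=\inf_{w\in\mathbb{R}^t}\ \sup_{Z\in\cH,\,A}\E(\hat p_w-p_t)^2 .
\]
A machine can be designed separately for each day, so some machine learns uniformly if and only if $R_t\to0$.

\begin{remark}
Appendix~B discusses earlier characterizations of learnability and the origins of the tools we use.
\end{remark}

\section{Can Machines Do Better Than Counting?}

\subsection{Learning and Direct Observation}

We compare both errors with one quantity that involves only second moments.

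\begin{definition}\label{def:lambda}
Fix $t$. A pair $(Z,f)$ is \emph{admissible} if $Z\in\cH$, the function $f:E\to\mathbb{R}$ is bounded and Borel, and $\E f(Z_{t+1})^2\le1$. Put
\[
\ell(w;Z,f)=\Bigl\|\E[f(Z_{t+1})\mid\cB_t]-\sum_{u=1}^tw_uf(Z_u)\Bigr\|^2,
\qquad
\Lambda_t=\inf_{w}\ \sup_{(Z,f)\text{ admissible}}\ell(w;Z,f).
\]
\end{definition}

\begin{lemma}\label{lem:weights}
We have $0<\Lambda_t\le1$, and the infimum is attained. Every minimizer $w$ satisfies $|w|^2\le\Lambda_t$ and $(1-\sum_uw_u)^2\le\Lambda_t$, and it vanishes on each day that does not match day $t+1$.
\end{lemma}

The next lemma is the central step. It provides one randomized strategy for Nature that works against all machines at once. Let $E_0=\{0,1\}\times[0,1)^2$ and $A_0=\{1\}\times[0,1)^2$. A fact in $E_0$ consists of an outcome and a \emph{label} in $[0,1)^2$.

\begin{lemma}\label{lem:perverse}
For every $t$ and $\eta>0$, Nature can draw at random a world of $\cH$ with state space $E_0$ so that the following hold for the event type $A_0$.
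\begin{enumerate}
\item[(a)] Averaged over Nature's draw, every machine has $\E(q_t-p_t)^2\ge\Lambda_t/(2\pi)-\eta$.
\item[(b)] The law of the outcome sequence takes only finitely many values. The averaged law of the first $t$ facts is within total variation distance $\eta$ of the law obtained by attaching independent uniform labels to the outcomes.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
For every structural assumption and every day $t$,
\[
\frac{\Lambda_t}{2\pi}\;\le\;R_t\;\le\;L_t\;\le\;\frac{\Lambda_t}{4}.
\]
In particular, some weighted frequency over the days that match day $t+1$ has worst-case mean squared error at most $\frac{\pi}{2}R_t$.
\end{theorem}

For example, let $\cH$ be the class of i.i.d.\ worlds. The supremum in Definition~\ref{def:lambda} is then $\max\{|w|^2,(1-\sum_uw_u)^2\}$. It is least at $w_u=1/(t+\sqrt t)$, which is the estimator of \citet{HL50}. At the other extreme, suppose that no earlier day matches day $t+1$. Then $w=0$ and $\Lambda_t=1$, so $R_t\ge1/(2\pi)$, however large $t$ is.

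\begin{theorem}\label{thm:equiv}
Under a structural assumption, some machine learns uniformly if and only if the true probabilities are directly observable. Under a closed structural assumption, both conditions are equivalent to the existence of a machine that learns with assurance.
\end{theorem}

\begin{remark}\label{rem:variants}
The factor $\pi/2$ also holds for unconditional probabilities, and for errors averaged over many days. See Appendix~D.
\end{remark}

\subsection{Is the Factor $\pi/2$ Necessary?}

Let $\T=\mathbb{R}/2\pi\mathbb{Z}$.

\begin{definition}\label{def:cycle}
Let $0<\delta\le1$, and let $\mu$ be a symmetric probability measure on $\T$. Draw $\theta$ uniformly from $\T$ and, independently, draw $\alpha$ from $\mu$. Given $(\theta,\alpha)$, let the $Z_u\in\{-1,1\}$ be independent with means $\delta\cos(\theta+u\alpha)$. This stationary world is the \emph{hidden cycle} with amplitude $\delta$ and frequency law $\mu$.
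\end{definition}

\begin{theorem}\label{thm:sharp}
Let $Z$ be the hidden cycle with amplitude $\delta$ and uniform frequency law, and let $\cH=\cH(Z)$.
\begin{enumerate}
\item[(i)] $\displaystyle\liminf_{t\to\infty}\frac{L_t}{R_t}\ge\Bigl(\frac2\pi+\frac{\delta^2}2\Bigr)^{-1}$.
\item[(ii)] Some Turing machine that reads only the outcomes learns under $\cH$, but no sequence of weighted frequencies does.
\end{enumerate}
\end{theorem}

Letting $\delta\to0$ in (i) shows that $\pi/2$ is the best constant in Theorem~\ref{thm:main}, even when all worlds are stationary. Part (ii) shows that a guarantee is essential in Theorem~\ref{thm:equiv}. A machine that only has to be right in the limit can learn probabilities that are not directly observable.

\subsection{Is Stationarity Enough?}

Let $\xi_1,\xi_2,\dots$ be independent fair signs, and let $Z_u=(\xi_u,\xi_{u+1})$. This world is stationary, ergodic, Markov and $1$-dependent. If $f$ is the first coordinate, then $\ell(w;Z,f)=1+|w|^2$. So $R_t\ge1/(2\pi)$ on every day, under any structural assumption that contains it. The next result shows that this obstruction is general. In this subsection, we extend stationary worlds to all days $u\in\mathbb{Z}$.

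\begin{corollary}\label{cor:tail}
Suppose that some machine learns uniformly under $\cH$. Then in every stationary world $Z\in\cH$, the facts of different days are conditionally independent given the remote past $\mathcal T=\bigcap_n\sigma(Z_u:u\le-n)$. In particular, if $\mathcal T$ is trivial, then $Z$ is i.i.d.
\end{corollary}

For binary worlds we can say exactly which dependence is allowed. Recall that the spectral measure $\sigma$ of a square-integrable stationary sequence $(g_u)$ is given by $\E[g_ug_0]=\int_{\T} e^{iux}\,d\sigma(x)$.

\begin{theorem}\label{thm:spectral}
Let $Z$ be a stationary world with values in $\{-1,1\}$, such that $Z_0$ is not almost surely a function of $(Z_u)_{u<0}$. Let $\sigma$ be the spectral measure of the centered true probabilities
\[
P(Z_u=1\mid Z_s,\ s<u)-P(Z_u=1).
\]
Then some machine learns uniformly under $\cH(Z)$ if and only if every convolution power $\sigma^{*k}$, $k\ge1$, is singular with respect to Lebesgue measure.
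\end{theorem}

This criterion lets us show that the second population in Definition~\ref{def:direct} cannot be removed.

\begin{corollary}\label{cor:two}
There is a structural assumption, consisting of stationary worlds, under which some machine learns uniformly, while no sequence of weighted frequencies with nonnegative weights learns at all. In particular, no sequence of single populations suffices.
\end{corollary}

\section{Conclusion}

We have compared arbitrary machines with counting under an arbitrary structural assumption. The results are as follows.

\begin{itemize}
\item On each day, no machine improves on the best weighted frequency by more than a factor $\pi/2$ (Theorem~\ref{thm:main}). This factor can be approached (Theorem~\ref{thm:sharp}).
\item If $\Lambda_t\to0$, machines \textbf{can} learn uniformly, by contrasting two populations of identically distributed days (Theorem~\ref{thm:equiv}). One population may fail (Corollary~\ref{cor:two}).
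\item If $\Lambda_t\not\to0$, machines \textbf{cannot} learn uniformly. If the assumption is also closed, they \textbf{cannot} learn with assurance (Theorem~\ref{thm:equiv}).
\item If no guarantee is demanded, machines can learn more than weighted frequencies can (Theorem~\ref{thm:sharp}).
\end{itemize}

We end with two remarks on scope. First, the results concern worst-case mean squared error. They do not say that counting is best in each particular world, or at very high confidence levels. Second, elaborate machines can be far better than fixed weights when more is known, such as a bound on the number of states or a smooth relation between facts and outcomes. Theorem~\ref{thm:main} identifies where such a guaranteed advantage must come from: prior knowledge that violates one of the three assumptions of Section~3.1.

\appendix

\section{Proofs for Lemmas, Theorems and Corollaries}

Every standard Borel space has a Borel injection into $[0,1)$, and a Borel injection between such spaces has a Borel inverse on its image \citep{Kechris95}. Relabeling therefore changes neither $\cB_t$ nor the true probabilities. By the \emph{fair coin} we mean the admissible pair formed by the noise world and the function equal to $1$ on $[0,\frac12)$ and $-1$ elsewhere. For this pair, $\ell(w)=|w|^2$.

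\pf{Lemma~\ref{lem:weights}}
Let $\Lambda(w)$ be the supremum in Definition~\ref{def:lambda}. It is lower semicontinuous, and $\Lambda(0)\le1$ by Jensen's inequality. The fair coin and the function $f=1$ give
\[
\Lambda(w)\ge\max\Bigl\{|w|^2,\ \Bigl(1-\sum_uw_u\Bigr)^2\Bigr\}>0 .
\]
So the minimum is attained, it lies in $(0,1]$, and the two stated inequalities hold.

Suppose that day $u$ does not match day $t+1$. Then $P(Z_u\in C)\ne P(Z_{t+1}\in C)$ for some $Z\in\cH$ and some Borel set $C$. Let $\varepsilon>0$, and let $\mathbf Z$ be the product of many independent copies of $Z$. By the law of large numbers for the fraction of copies that lie in $C$, there is a set $C'$ with
\[
P(\mathbf Z_u\in C')\ge\tfrac12,\qquad P(\mathbf Z_{t+1}\in C')\le\varepsilon .
\]
Attach an independent noise world, extract from it a fair sign $e$ on each day, and take $f=\varepsilon^{-1/2}e\,1_{C'}$. This gives an admissible pair. The conditional mean of $f$ on day $t+1$ is zero, and its values on different days are orthogonal. Hence $\Lambda(w)\ge w_u^2/(2\varepsilon)$. Since $\varepsilon$ is arbitrary, $\Lambda(w)<\infty$ forces $w_u=0$.\QED

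\pf{Lemma~\ref{lem:perverse}}
Fix $0<\lambda<\lambda'<\Lambda_t$.

\emph{Step 1: a mixture that defeats all weights.} As $(Z,f)$ ranges over the admissible pairs, the closed sets $\{w:\ell(w;Z,f)\le\lambda'\}$ have empty intersection. The set belonging to the fair coin is compact. So there are finitely many admissible pairs $(Z^{(i)},f_i)$, $1\le i\le k$, the first being the fair coin, whose losses satisfy $\max_i\ell_i(w)>\lambda'$ for all $w\in\mathbb{R}^t$.

Each $\ell_i$ is convex. Therefore the set
\[
\{y\in\mathbb{R}^k:\text{ for some }w,\ y_i\ge\ell_i(w)\text{ for all }i\}
\]
is convex, and it is disjoint from $(-\infty,\lambda')^k$. A separating hyperplane gives a probability vector $a$ with $\sum_ia_i\ell_i(w)\ge\lambda'$ for all $w$. Multiply $a$ by $\lambda/\lambda'$ and give the remaining mass to the fair coin. We then have
\begin{equation}\label{eq:mix}
a_1>0,\qquad \sum_ia_i\ell_i(w)\ge\lambda\quad\text{for all }w .
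\end{equation}

Draw an index $I$ from $a$ and an independent fair sign $s$, and then run the world $Z=Z^{(I)}$. Put
\[
X_u=s f_I(Z_u),\qquad M=\E[X_{t+1}\mid I,s,Z_1,\dots,Z_t].
\]
These variables are bounded and have mean zero. Since $a_1>0$, each $X_u$ has positive variance, and $b=\|X_{t+1}\|$ lies in $(0,1]$. Let $D$ be $M$ minus its orthogonal projection on the span of $X_1,\dots,X_t$, and let $r=\E D^2$. By \eqref{eq:mix}, $r\ge\lambda$. As $D$ is a function of $(I,s,Z_1,\dots,Z_t)$, we have
\begin{equation}\label{eq:orth}
\E[DX_u]=0\quad(u\le t),\qquad \E[DX_{t+1}]=\E[DM]=r .
\end{equation}

\emph{Step 2: a majority vote.} Take $n$ independent copies $(I_j,s_j,Z^j)$ of this experiment, with the corresponding variables $X^j_u$ and $D^j$. Put $\omega=(I_j,s_j)_{j\le n}$ and $\mathbf Z_u=(Z^1_u,\dots,Z^n_u)$, and define
\[
V_u=\frac1{\sqrt n}\sum_jX^j_u,\qquad T=\frac1{\sqrt n}\sum_jD^j,\qquad Y_u=1\{V_u>0\}.
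\]
Given $\omega$, the process $\mathbf Z$ is a world of $\cH$ by Assumption~\ref{ass:product}, and the $Y_u$ are the outcomes of one event type in it. Its true probability is $p_t=P(Y_{t+1}=1\mid\omega,\mathbf Z_1,\dots,\mathbf Z_t)$. The variable $T$ is a function of $(\omega,\mathbf Z_1,\dots,\mathbf Z_t)$, so $\E[Tp_t]=\E[TY_{t+1}]$.

As $n\to\infty$, the vector $(V_1,\dots,V_{t+1},T)$ converges in law to a centered Gaussian vector $(G_1,\dots,G_{t+1},G)$ with the covariances of $(X_1,\dots,X_{t+1},D)$. By \eqref{eq:orth}, $G$ is independent of $(G_1,\dots,G_t)$, and $\E[G\mid G_{t+1}]=rG_{t+1}/b^2$. Each $G_u$ is almost surely nonzero. The variables $T$ are uniformly integrable, because $\E T^2=r$. Consequently
\[
\sum_{y\in\{0,1\}^t}\bigl|\E[T\,1\{(Y_1,\dots,Y_t)=y\}]\bigr|\to0,
\qquad
\E[Tp_t]\to\E[G\,1\{G_{t+1}>0\}]=\frac{r}{b\sqrt{2\pi}} .
\]
Let $q\in[0,1]$ be any function of $Y_1,\dots,Y_t$ and of independent randomness. The sum on the left bounds $|\E[Tq]|$. By the Cauchy--Schwarz inequality,
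\begin{equation}\label{eq:cs}
\E(p_t-q)^2\ \ge\ \frac{(\E[T(p_t-q)])^2}{r}\ \ge\ \frac{r}{2\pi b^2}-o(1)\ \ge\ \frac{\lambda}{2\pi}-o(1),
\end{equation}
uniformly in $q$. Choose $\lambda$, and then $n$, so that the right side is at least $\Lambda_t/(2\pi)-\eta/2$.

\emph{Step 3: a one-time pad.} For each of the finitely many values of $\omega$, fix a Borel injection $\psi$ of the state space of $\mathbf Z$ into $[0,1)$. Let $(U_u)$ be an independent noise world. Take an integer $N\ge2t^2/\eta$ and an independent key $\kappa$, uniform on $[0,1)^N$, with coordinates $\kappa_0,\dots,\kappa_{N-1}$. Define
\[
Z'_u=\bigl(Y_u,\ U_u,\ \psi(\mathbf Z_u)+\kappa_{\lfloor NU_u\rfloor}\bmod1\bigr)\in E_0 .
\]
Nature's draw is $(\omega,\kappa)$. Once it is fixed, $Z'_u$ is a Borel injection of $(\mathbf Z_u,U_u)$, the same one on every day. Hence $Z'\in\cH$, and the true probability of $A_0$ in $Z'$ is the $p_t$ of Step~2. The law of the outcomes depends only on $\omega$.

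The indices $\lfloor NU_u\rfloor$, $u\le t$, are distinct except on an event of probability at most $t^2/N\le\eta/2$. When they are distinct, the third coordinates of $Z'_1,\dots,Z'_t$ are independent and uniform, conditionally on $(\omega,\mathbf Z,U)$. So, after averaging over $\kappa$, the joint law of $(\omega,\mathbf Z,Z'_1,\dots,Z'_t)$ is within total variation distance $\eta/2$ of the law in which the labels are i.i.d.\ uniform and independent of $(\omega,\mathbf Z)$. This proves (b).

Under the latter law, the forecast of any machine is a function of $Y_1,\dots,Y_t$ and independent randomness, so \eqref{eq:cs} applies. The loss $(q_t-p_t)^2$ lies in $[0,1]$. Passing to the actual law therefore changes its mean by at most $\eta/2$, which proves (a).\QED

\pf{Theorem~\ref{thm:main}}
The worst-case error of a machine is at least its error averaged over Nature's draw. Thus Lemma~\ref{lem:perverse} gives $R_t\ge\Lambda_t/(2\pi)$. Truncation gives $R_t\le L_t$. Finally, let $w$ be a minimizer from Lemma~\ref{lem:weights}. For every $Z\in\cH$ and every $A$, the function $f=2\cdot1_A-1$ gives an admissible pair, and
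\[
\E(\hat p_w-p_t)^2=\tfrac14\ell(w;Z,f)\le\tfrac14\Lambda_t\le\tfrac\pi2R_t .
\]
By the same lemma, $w$ is supported on matching days.\QED

\pf{Theorem~\ref{thm:equiv}}
If the true probabilities are directly observable, the truncated contrasts learn uniformly.

Conversely, suppose that $R_t\to0$, so that $\Lambda_t\to0$. Let $w$ be a minimizer for day $t$. We have $|1-\sum_uw_u|\le\sqrt{\Lambda_t}$, so $w\ne0$ when $t$ is large. Since $\Lambda_t>0$, there are rational weights $w'$ that sum to one, vanish wherever $w$ does, and satisfy $\sum_u|w'_u-w_u|\le2\sqrt{\Lambda_t}$. Then $\hat p_{w'}$ is a contrast of two populations of matching days, and
\[
\|\hat p_{w'}-p_t\|\le\|\hat p_w-p_t\|+\sqrt{\Lambda_t}\le\tfrac32\sqrt{\Lambda_t}
\]
for every world and event type.

It remains to show that, when $\cH$ is closed, learning with assurance implies $\Lambda_t\to0$. Let $\mathcal O$ be the weak closure of the set of outcome laws, which is a compact metrizable space. For $Q\in\mathcal O$, let $\tilde Q$ be the world on $E_0$ obtained by attaching independent uniform labels to $Q$. By closedness and Assumptions~\ref{ass:noise} and~\ref{ass:product}, $\tilde Q\in\cH$.

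Apply Lemma~\ref{lem:perverse} on day $t$ with $\eta=1/t$, and let $\nu_t$ be the resulting distribution of the outcome law. Pass to a subsequence along which $\Lambda_t$ tends to its upper limit and $\nu_t$ converges weakly to a probability measure $\nu$ on $\mathcal O$.

Fix $\varepsilon>0$, and let $\tau$ be the machine's stopping rule for $(E_0,A_0)$. It is almost surely finite under every $\tilde Q$. So there is an $n$ with $\int\tilde Q(\tau>n)\,d\nu(Q)<\varepsilon$. The integrand is a linear function of the law of the first $n$ outcomes, and is therefore continuous in $Q$. The same strict inequality thus holds for $\nu_t$ when $t\ge n$ is large.

By part (b) of Lemma~\ref{lem:perverse}, the probability of $\{\tau>t\}$, averaged over Nature's draw, is then at most $\varepsilon+1/t$. The guarantee in Definition~\ref{def:learn}(ii) bounds the averaged error on day $t$ by $\varepsilon^2+2\varepsilon+1/t$. Part (a) now gives $\limsup_t\Lambda_t\le2\pi(\varepsilon^2+2\varepsilon)$. Let $\varepsilon\to0$.\QED

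\pf{Theorem~\ref{thm:sharp}}
Up to relabeling, a world of $\cH(Z)$ consists of $m\ge0$ independent copies of $Z$ and finitely many independent noise worlds. Fix such a world and an event type, and put $X_u=2Y_u-1$. Let $F:\{-1,1\}^m\to[-1,1]$ be the mean of $X_u$ given the values of the $m$ copies on day $u$. Write
\[
F(z)=\sum_{S\subseteq\{1,\dots,m\}}\hat F(S)\prod_{j\in S}z_j,\qquad\text{so that}\quad\sum_S\hat F(S)^2\le1 .
\]
Let $\theta,\alpha\in\T^m$ collect the hidden parameters of the copies. Given them, the facts of different days are independent, and $X_u$ has mean $H(\theta+u\alpha)$, where
\[
H(x)=\sum_S\hat F(S)\prod_{j\in S}\delta\cos x_j=\sum_{\lambda\in\{-1,0,1\}^m}c_\lambda e^{i\lambda\cdot x},
\qquad c_\lambda=\hat F(\operatorname{supp}\lambda)\Bigl(\frac\delta2\Bigr)^{\#\operatorname{supp}\lambda}.
\]
Note that $c_{-\lambda}=c_\lambda\in[-1,1]$. Put $x=\theta+(t+1)\alpha$, so that $x$ and $\alpha$ are independent and uniform. The variable $M_t=2p_t-1$ equals $\E[H(x)\mid\cB_t]$. Hence, for every bounded $\cB_t$-measurable $Q$,
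\begin{equation}\label{eq:pyth}
\|Q-M_t\|^2+\|M_t-H(x)\|^2=\|Q-H(x)\|^2 .
\end{equation}

\emph{Step 1: estimating powers of the coefficients.} For odd $k\ge3$, let $H_k(x)=\sum_\lambda c_\lambda^ke^{i\lambda\cdot x}$ and $\epsilon=(1,-1,1,\dots,1)\in\{-1,1\}^k$. Choose positive integers $a_1,\dots,a_k$ such that, for $\zeta\in\{-1,0,1\}^k$,
\begin{equation}\label{eq:rel}
\zeta\cdot a=0\quad\Longleftrightarrow\quad\zeta\in\{0,\epsilon,-\epsilon\}.
\end{equation}
Such integers exist. Indeed, the hyperplane $\epsilon^\perp$ meets the open positive orthant, and each remaining $\zeta$ excludes only a proper subspace of $\epsilon^\perp$. We can therefore pick a suitable rational point and clear denominators.

Let $K=1+\sum_ra_r$. For $t$ large enough and $1\le l\le J$, put
\[
\Pi_l=\prod_{r=1}^kX_{t+1-K^la_r},\qquad \bar\Pi_k=\frac1J\sum_{l=1}^J\Pi_l .
\]
Since $|\zeta\cdot a|<K$, for $l\ne l'$ and $\zeta,\zeta'\in\{-1,0,1\}^k$ we have
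\begin{equation}\label{eq:rel2}
K^l\,\zeta\cdot a+K^{l'}\,\zeta'\cdot a=0\quad\Longrightarrow\quad\zeta\cdot a=\zeta'\cdot a=0 .
\end{equation}
By \eqref{eq:rel} and \eqref{eq:rel2}, the lags $K^la_r$ are all distinct. Conditioning first on $(x,\alpha)$ and then integrating over $\alpha$, we obtain
\[
\E[\Pi_l\mid x]=\sum_{\lambda^1,\dots,\lambda^k}c_{\lambda^1}\cdots c_{\lambda^k}\,e^{i(\lambda^1+\dots+\lambda^k)\cdot x}\,1\Bigl\{\sum_ra_r\lambda^r=0\Bigr\}.
\]
Apply \eqref{eq:rel} in each of the $m$ coordinates. The surviving terms are exactly those with $\lambda^r=\epsilon_r\lambda$ for a single $\lambda$. Since $\sum_r\epsilon_r=1$, it follows that $\E[\Pi_l\mid x]=H_k(x)$. By \eqref{eq:rel2}, the corresponding expansion of $\E[\Pi_l\Pi_{l'}\mid x]$ factors when $l\ne l'$, and it equals $H_k(x)^2$. The $\Pi_l$ are thus conditionally uncorrelated given $x$, and
\begin{equation}\label{eq:var}
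\|\bar\Pi_k-H_k(x)\|\le J^{-1/2}.
\end{equation}
Neither the lags nor this bound depend on $m$ or $F$.

\emph{Step 2: the machine.} Expand $z-z(1-z^2)^N=\sum_kb_kz^k$. Only odd $k$ with $3\le k\le2N+1$ occur, and $\sum_k|b_k|\le2^N$. Take $J=N4^N$ and $Q_N=\sum_kb_k\bar\Pi_k$. By \eqref{eq:var} and Parseval's identity,
\begin{equation}\label{eq:QN}
\|Q_N-H(x)\|\le N^{-1/2}+\Delta_N^{1/2},\qquad\Delta_N=\sum_\lambda c_\lambda^2(1-c_\lambda^2)^{2N}.
\end{equation}
On day $t$, the machine takes the largest $N\le t$ for which all required lags are at most $t$, and returns $(1+Q_N)/2$, truncated to $[0,1]$. It returns $1/2$ if there is no such $N$. This rule is computable, and $N\to\infty$ with $t$. For a fixed world and event type, $\Delta_N$ is a finite sum of terms that tend to zero. So the machine learns, by \eqref{eq:pyth} and \eqref{eq:QN}.

\emph{Step 3: its worst case.} The term $\lambda=0$ of $\Delta_N$ is at most $1/(2N)$. The terms with at least two nonzero coordinates sum to at most
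\[
\sum_{\#S\ge2}\hat F(S)^2(\delta^2/2)^{\#S}\le\delta^4/4 .
\]
Write $\beta_j=\hat F(\{j\})$. Fix $0<\gamma<1$, and let $\Gamma=\{j:|\beta_j|\le\gamma\}$ and $W=\sum_{j\in\Gamma}\beta_j^2$. The terms with exactly one nonzero coordinate sum to at most
\[
\frac{\delta^2}2\Bigl(W+(1-\delta^2\gamma^2/4)^{2N}\Bigr).
\]

To bound $W$, we use the mean central limit theorem \citep{Goldstein10}. It states that if the $\xi_j$ are independent and centered with total variance $W>0$, then the $1$-Wasserstein distance between the law of $\sum_j\xi_j$ and the centered normal law of variance $W$ is at most $W^{-1}\sum_j\E|\xi_j|^3$. With $z$ uniform on $\{-1,1\}^m$, this gives
\[
W=\E\Bigl[F(z)\sum_{j\in\Gamma}\beta_jz_j\Bigr]\le\E\Bigl|\sum_{j\in\Gamma}\beta_jz_j\Bigr|\le\sqrt{2W/\pi}+\gamma\le\frac W2+\frac1\pi+\gamma .
\]
So $W\le2/\pi+2\gamma$, which also holds when $W=0$. All these bounds are uniform in $m$ and $F$. Letting $t\to\infty$ and then $\gamma\to0$, we conclude that
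\begin{equation}\label{eq:upper}
\limsup_t4R_t\le\frac{\delta^2}2\Bigl(\frac2\pi+\frac{\delta^2}2\Bigr).
\end{equation}

\emph{Step 4: weighted frequencies.} Consider the world $Z$ itself, with $X_u=Z_u$. For $u\le t$,
\[
\E[M_tX_u]=\E[X_{t+1}X_u]=\tfrac{\delta^2}2\,\E\cos((t+1-u)\alpha)=0 .
\]
Therefore $4\E(\hat p_w-p_t)^2\ge\|M_t\|^2$ for every $w$. By \eqref{eq:pyth} and Step~2, $\|M_t-\delta\cos x\|\to0$, so $\|M_t\|^2\to\delta^2/2$. Thus no sequence of weighted frequencies learns, which completes (ii). Moreover $\liminf_t4L_t\ge\delta^2/2$, and together with \eqref{eq:upper} this proves (i).\QED

\bigskip
In the remaining proofs, we use stationarity to move the target day $t+1$ to day $0$. We index weights by their lag, writing $v_j=w_{t+1-j}$, and we put $\hat v(x)=\sum_{j\ge1}v_je^{-ijx}$.

\pf{Corollary~\ref{cor:tail}}
By Theorem~\ref{thm:main}, $\Lambda_t\to0$. Let $v^t$ be a minimizer for day $t$, so that $|v^t|\to0$. Let $f$ be bounded. By the martingale convergence theorem, $\E[f(Z_0)\mid Z_{-t},\dots,Z_{-1}]$ converges in $L^2$ to the conditional mean given the whole past. Hence
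\begin{equation}\label{eq:limit}
\sum_{j=1}^tv^t_jf(Z_{-j})\ \longrightarrow\ \E[f(Z_0)\mid Z_s,\ s<0]\quad\text{in }L^2 .
\end{equation}
For each fixed $n$, the terms with $j<n$ tend to zero. The limit is therefore measurable with respect to $\sigma(Z_s:s\le-n)$ for every $n$, up to null sets, and so it equals $\E[f(Z_0)\mid\mathcal T]$. By stationarity, $\E[f(Z_u)\mid Z_s,\ s<u]=\E[f(Z_u)\mid\mathcal T]$ for every $u$. For $u_1<\dots<u_k$, conditioning successively from the last day backwards gives
\[
\E\Bigl[\prod_if_i(Z_{u_i})\Bigm|\mathcal T\Bigr]=\prod_i\E[f_i(Z_{u_i})\mid\mathcal T]
\]
for all bounded $f_i$, as required.\QED

\pf{Theorem~\ref{thm:spectral}}
We first recall a classical approximation fact.

\emph{Claim.} If $\nu$ is a finite symmetric singular measure on $\T$ and $\varepsilon>0$, then there is a finitely supported real sequence $(v_j)_{j\ge1}$ with $|v|\le\varepsilon$ and $\int|1-\hat v|^2d\nu\le\varepsilon^2$.

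To see this, let $C$ be a Lebesgue-null Borel set that carries $\nu$, and let $\nu'=\nu+dx/(2\pi)$. Suppose that $\varphi\in L^2(\nu')$ is orthogonal to all $e^{-ijx}$ with $j\ge1$. By the F.\ and M.\ Riesz theorem \citep{Katz04}, a complex measure on $\T$ whose Fourier coefficients vanish at all positive integers is absolutely continuous. Applied to $\bar\varphi\,d\nu'$, this shows that $\varphi=0$ almost everywhere for $\nu$, so $\varphi$ is orthogonal to $1_C$. Hence $1_C$ lies in the closed span of these exponentials. Now
\[
\int|1_C-\hat v|^2d\nu'=\int|1-\hat v|^2d\nu+|v|^2,
\]
so the claim holds with complex $v$. Since $\nu$ is symmetric, replacing $v$ by its real part increases neither term. This proves the claim.

Let $\phi(z)=(z-\E Z_0)/\sqrt{\operatorname{Var}Z_0}$ and $g_u=\E[\phi(Z_u)\mid Z_s,\ s<u]$. After multiplying $\sigma$ by a positive constant, we may take it to be the spectral measure of the centered sequence $(g_u)$. Its total mass $\E g_0^2$ is less than $1$, because $Z_0$ is not determined by its past. Let $\sigma^{*0}$ be the unit mass at $0$.

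Consider $m$ independent copies of $Z$ together with noise, and an admissible function $f$ on this world. Denote its value on day $u$ by $f_u$. Averaging $f$ over the noise gives $\sum_Sa_S\prod_{j\in S}\phi(z_j)$, with $\sum_Sa_S^2\le1$. The conditional mean of $f_u$ given the whole past is therefore
\[
h_u=\sum_Sa_S\prod_{j\in S}g^j_u .
\]
The copies are independent and centered, so $(h_u)$ has spectral measure $\sum_Sa_S^2\sigma^{*\#S}$. The variables $f_u-h_u$ are martingale differences of variance at most $1$. It follows that
\begin{equation}\label{eq:spec}
\Biggl|\ \Bigl\|h_0-\sum_jv_jf_{-j}\Bigr\|-\Bigl(\sum_Sa_S^2\int|1-\hat v|^2d\sigma^{*\#S}\Bigr)^{1/2}\Biggr|\le|v| .
\end{equation}

(i) The ``if'' part. The measure $\nu=\sum_{k\ge0}\sigma^{*k}$ is finite, symmetric and singular. Take $v$ from the claim. By \eqref{eq:spec}, $\|h_0-\sum_jv_jf_{-j}\|\le2\varepsilon$ for all $m$ and $f$. Once $t$ exceeds every lag used by $v$, conditioning on the last $t$ days can only reduce this norm. Thus $\Lambda_t\le4\varepsilon^2$ for large $t$, and so $R_t\to0$.

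(ii) The ``only if'' part. Take the weights $v^t$ from the proof of Corollary~\ref{cor:tail}. Let $m=k$ and $f=\prod_{j\le k}\phi(z_j)$. By \eqref{eq:limit} and \eqref{eq:spec}, $\hat v^t\to1$ in $L^2(\sigma^{*k})$. On the other hand, $\hat v^t\to0$ in $L^2(dx)$, because $|v^t|\to0$. Along a subsequence, both limits hold almost everywhere for the respective measures. The two measures are therefore mutually singular.\QED

\pf{Corollary~\ref{cor:two}}
Let $\mu$ be the Riesz product $\prod_{j\ge1}(1+\cos4^jx)\,dx/(2\pi)$; see \citet{Katz04}. It is a symmetric probability measure. Its Fourier coefficient $\hat\mu(n)$ is $2^{-r}$ if $n$ is a signed sum of $r$ distinct numbers $4^j$, $j\ge1$, and is zero otherwise.

Under $\mu^{*k}$, the functions $\cos4^jx$ have mean $2^{-k}$, and the product of two different ones has mean $4^{-k}$. They are thus uncorrelated, and their averages converge in $L^2(\mu^{*k})$ to $2^{-k}$. Under Lebesgue measure the same averages converge to $0$. So every $\mu^{*k}$ is singular.

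Let $Z$ be the hidden cycle with amplitude $1$ and frequency law $\mu$, and let $s_u=\cos(\theta+u\alpha)$. The sequence $(s_u)$ has spectral measure $\mu/2$. The variables $Z_u-s_u$ are orthogonal, with variance at most $1$. By the claim in the preceding proof, $s_0$ lies in the closed linear span of $(Z_u)_{u<0}$. Therefore $\E[Z_0\mid Z_u,\ u<0]=s_0$. Theorem~\ref{thm:spectral} applies, with $\sigma$ a multiple of $\mu$, and some machine learns uniformly under $\cH(Z)$.

Now suppose that nonnegative weights $v^t$ learn. The sure event type forces $\sum_jv^t_j\to1$. The event type $\{1\}$ forces $\sum_jv^t_jZ_{-j}\to s_0$ in $L^2$. Taking the inner product with $s_0$ gives $\sum_jv^t_j\hat\mu(j)\to1$. But $\hat\mu(j)\le\frac12$ for all $j\ge1$, so the upper limit of this sum is at most $\frac12$. This is a contradiction.\QED

\section{Some Literature on Learning and Linear Estimation}

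The question of this paper comes from \citet{Kim24}. So do the ideas of conditioning on all the facts, of tying assurance to a stopping time, and of comparing learning with the observation of a population. Our definitions are statistical counterparts of those ideas, and our proofs do not use the theorems of that paper. \citet{KK26} develop assurance in a different direction, as a formal derivation of convergence from the record without global assumptions. We keep the global assumption and determine what can be guaranteed under it.

Learning without a guarantee has been characterized in several senses. \citet{Noguchi15} describes the classes with which a single forecaster weakly merges, using countable families of conditioning rules. \citet{Ryabko11} treats prediction in total variation and in average relative entropy. For stationary processes, consistent estimators of conditional probabilities were given by \citet{Ornstein78} and \citet{MYA97}. These results are asymptotic, and their forecasters adapt to the data. They do not compare arbitrary machines with fixed weights at a finite time.

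For i.i.d.\ binary outcomes, \citet{HL50} showed that an affine estimator is exactly minimax. For a linear functional of a signal in a convex set, observed in Gaussian noise, affine estimators are minimax up to a factor of at most $1.25$ in mean squared error \citep{IK85,Donoho94}. \citet{JN09} obtained related bounds for a family of observation schemes that includes the Gaussian, Poisson and discrete ones. In robust filtering it is well known that Gaussian processes are least favorable when only second moments are prescribed \citep{KP85}. These are the closest precedents for Theorem~\ref{thm:main} that we know. In our setting, the needed convexity and Gaussian behavior are both derived from closure under independent products.

Several of our tools are borrowed. Taking signs of sums of independent copies goes back at least to \citet{Wit75}. The accompanying factor $2/\pi$ is that of the positive semidefinite Grothendieck inequality \citep{Rietz74}. The one-time pad is close in spirit to the argument of \citet{Barber20}, in which features that never repeat prevent precise distribution-free inference on label probabilities. In Theorem~\ref{thm:sharp}, the products along additive relations adapt the self-correction of \citet{BLR93}, and the bound on $W$ is the $2/\pi$ argument of \citet{KKMO07}. The approximation claim in the proof of Theorem~\ref{thm:spectral} and the singularity of Riesz products are classical.

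\section{Justifications for the Three Assumptions}

Assumption~\ref{ass:noise} says that the machine cannot rule out pure chance in advance. Assumption~\ref{ass:label} says that its knowledge concerns the relations among days, and not the names of the facts. Assumption~\ref{ass:product} says that its knowledge sets no limit on how many independent parts the world may have.

For a set $I$ of days, write $Z_I=(Z_u)_{u\in I}$. Consider statements of the following three kinds.
\begin{enumerate}
\item[(a)] $(Z_{u_1},\dots,Z_{u_k})$ and $(Z_{v_1},\dots,Z_{v_k})$ have the same law, where each list consists of distinct days.
\item[(b)] $Z_I$ and $Z_J$ are conditionally independent given $Z_K$, where $I,J,K$ are disjoint.
\item[(c)] The maximal correlation between $Z_I$ and $Z_J$ is at most a given $\rho\ge0$, where $I,J$ are disjoint.
\end{enumerate}
Each statement holds for the noise world and is unaffected by relabeling. Each also passes to independent products. For (a) and (b) this is immediate. For (c) it holds because the maximal correlation of a product of independent pairs is the largest of their maximal correlations \citep{Wit75}. So any family of such statements defines a structural assumption.

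Statements (a), (c), and (b) with $K$ empty also pass from the facts to the outcomes. For binary sequences they are closed conditions on the finite-dimensional distributions. Any family of these therefore defines a closed structural assumption. This covers all the examples in Section~3.1.

By contrast, a bound on the number of states violates Assumption~\ref{ass:product}, and smoothness of the true probability as a function of the facts violates Assumption~\ref{ass:label}.

\section{More Detailed Remarks}

\noindent\textbf{Remark~\ref{rem:variants}, other conditioning sets.} Let $B$ be any set of days that does not contain $t+1$. Replace $\cB_t$ by $\sigma(Z_B)$ in the definitions of $p_t$ and $\Lambda_t$, while the machine still sees $Z_1,\dots,Z_t$. The choice $B=\emptyset$ gives the problem of estimating the unconditional probability $P(Y_{t+1}=1)$ from dependent data. Theorem~\ref{thm:main} remains true.

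Indeed, the choice $B=\{1,\dots,t\}$ was used only for the two identities $\E[DX_{t+1}]=\E[DM]$ and $\E[TY_{t+1}]=\E[Tp_t]$ in the proof of Lemma~\ref{lem:perverse}. For general $B$, put $M=\E[X_{t+1}\mid I,s,Z_B]$. In the calculation, replace $X_{t+1}$ by a fresh draw from its conditional law given $(I,s,Z_B)$, conditionally independent of the rest of the world. Do this separately in each copy, and form $V_{t+1}$ and $Y_{t+1}$ from the fresh draws. Given $\omega$ and all the worlds, the new $X^j_{t+1}$ has mean $M^j$ and the new $Y_{t+1}$ has mean $p_t$. Both identities therefore hold again, and the rest of the proof is unchanged.

\medskip
\noindent\textbf{Remark~\ref{rem:variants}, being right most of the time.} The factor $\pi/2$ also holds when the error is first averaged over the days $t\le n$ and the worst case is taken afterwards. Apply Step~1 of the proof of Lemma~\ref{lem:perverse} to the convex functions
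\[
(w^1,\dots,w^n)\mapsto\frac1n\sum_{t\le n}\ell(w^t;Z,f),\qquad f=2\cdot1_A-1 .
\]
This gives a single mixture whose daily residuals $r_t$ have an average at least four times the minimax error of weighted frequencies, up to an arbitrarily small loss. Steps~2 and~3 then produce one random world in which every machine has error at least $r_t/(2\pi)-o(1)$ on each of these days. Averaging over $t$ gives the claim.

\end{document}
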